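# Optimal Multi-Resolution Sampling under the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based samplers are often accelerated by doing most of their work at low resolution. Block, Mroueh, Rakhlin and Ross proposed such a scheme for annealed Langevin dynamics and observed that it trades image quality against cost. In this work, we determine the trade-off.

For images with $d$ pixels and intrinsic dimension $k$, a sampler confined to full resolution needs about $\sqrt k$ score evaluations. We show that a model of $m$ randomly placed pixels, followed by **one** evaluation of the ordinary full-resolution score, achieves squared Wasserstein error $(1+o(1))\frac4\pi\frac{kd}{m^2}$ per pixel. Whenever this is below the trivial value $1$, it is asymptotically optimal, constant included. Optimality holds over all data-independent choices of pixels and all algorithms making $o((k/\log d)^{1/3})$ full-resolution evaluations. The resolution needed is therefore the geometric mean of the intrinsic and ambient dimensions.

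Average pooling behaves differently. Even when it is nearly an isometry on the data, about $\sqrt k$ evaluations can be needed to improve on plain interpolation.

## 1 Introduction

Annealed Langevin dynamics [18] and the diffusion models descended from it generate an image by evaluating a learned score many times. Their cost is the number of evaluations multiplied by the price of each, and that price grows with the number of pixels. Block, Mroueh, Rakhlin and Ross [2] argued that the manifold hypothesis should reduce both factors. For the second, they trained an unconditional score network at each of two resolutions, sampled at the lower one, upsampled, and continued at the higher one. The outcome was mixed. The cheap variants lost quality, and the only variant that matched the full-resolution sampler kept nine of its ten full-resolution noise levels.

The first factor is now well understood. The number of evaluations is governed by the intrinsic dimension $k$ [6, 15]. Its worst-case order is $\sqrt k$, up to logarithms, by the lower bound of Xun and Price [20] and the sampler of Chen et al. [5]; see also [19].

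Less is known about the second factor. Cascaded models [10] train a separate conditional network for upsampling, and their analysis in [8] relies on Gaussian or regularity assumptions. Subspace diffusion [13] changes resolution when the discarded components are approximately Gaussian. To our knowledge, it has remained open whether a low-resolution model can break the $\sqrt k$ barrier for general low-dimensional data, and how low the resolution can be.

We answer both questions. If the low-resolution image consists of randomly placed pixels, a single full-resolution evaluation suffices, and order $\sqrt{kd}$ pixels are needed. We find the minimax error with its sharp constant. When $d\ge k^3$, the whole sampler processes $(1+o(1))d$ pixels, whereas any single-resolution sampler must process $\Omega(d\sqrt{k/\log d})$. We also prove that average pooling gives no such gain in the worst case.

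Our upper bound applies Doeblin's classical minorization, which writes a noisy channel as a degraded erasure channel (see [16]). The rejection kernels of [4] are similar in spirit. Our lower bounds start from the random codes and uninformative score estimators of [20]. That construction hides one number, the size of the code, which a low-resolution model reveals. For our main theorem we instead use a chain of codes of known, slowly increasing rates. Anari, Gao and Rubinstein [1] used a layered construction with the same exponent $1/3$ for counting oracles. The main new step shows that a sampler cannot combine what it sees of a codeword with lucky guesses about the rest. This step produces the sharp constant.

Section 2 sets up the model and Section 3 states the main result. Section 4 gives the algorithm, and Section 5 treats average pooling. The proofs are in the appendices.

## 2 Setup and Preliminaries

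An image is a point of $[-1,1]^d$, and $X\sim p$ is a draw from the population. We write $Z$ for an independent standard Gaussian vector and $\Phi$ for the standard normal distribution function. The density of $\sigma Z$ is $g_{\sigma^2}$, and $p_{\sigma^2}=p*g_{\sigma^2}$. Norms are Euclidean unless marked, and $\mathcal W_2$ is the Wasserstein 2-distance.

By Tweedie's formula, the score is equivalent to the denoiser
$$D_\sigma(w)=\mathbb E[X\mid X+\sigma Z=w]=w+\sigma^2\nabla\log p_{\sigma^2}(w).$$

**Definition 1.** A measurable estimator $\widehat D$ is *$\varepsilon$-accurate* if, for every $\sigma>0$,
$$\mathbb E\|\widehat D_\sigma(X+\sigma Z)-D_\sigma(X+\sigma Z)\|^2\le\varepsilon^2\sigma^2 .$$
An *evaluation* is a query $(\sigma,w)\mapsto\widehat D_\sigma(w)$.

This says that the score has $L^2$ error at most $\varepsilon/\sigma$, as in [5, 20]. Following [6, 15], we express the manifold hypothesis through metric entropy.

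**Assumption 1.** The support of $p$ lies in $[-1,1]^d$ and is covered by at most $e^k$ balls of radius $1/d$, where $k\ge1$.

For example, take a closed connected $d'$-dimensional submanifold with $\mathrm{Ric}\succeq-Kg$, as in [2], and with diameter $R\ge1$. The Bishop–Gromov theorem gives $k\le d'\log(2Rd)+R\sqrt{K(d'-1)}$. Assumption 1 itself requires no smoothness, connectedness or density bound.

At a single resolution, the following is known.

**Theorem 1 (special case of Theorem 1.1 in [5]).** *Let $q$ be a law on $[-1,1]^n$, $n\le d$, whose support is covered by $e^k$ balls of radius $1/d$, and let $\beta\in(0,1)$. Then $O(\sqrt k\log^6(d/\beta))$ evaluations of an $\varepsilon$-accurate estimator for $q$ produce a sample within total variation distance $\beta+O(k^{1/4}\varepsilon\log^3(d/\beta))$ of $q*g_{d^{-2}}$.*

We use Theorem 1 only to price the low-resolution stage.

**Definition 2.** An *$(m,Q)$-sampler* proceeds in three stages.

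1. It draws a *mask* $S\subset\{1,\dots,d\}$ with $|S|\le m$, from a law that does not depend on $(p,\widehat D)$.
2. It receives the law $p_S$ of the low-resolution image $X_S$.
3. It makes at most $Q$ adaptive evaluations of $\widehat D$ and outputs an image.

Let $\widehat p_S$ be the law of the output given $S$. The *risk* is $\frac1d\mathbb E_S\,\mathcal W_2^2(\widehat p_S,p)$. The *minimax risk* $\mathcal R$ is the infimum over samplers of the worst risk over all $p$ satisfying Assumption 1 and all $\varepsilon$-accurate $\widehat D$.

The expectation over $S$ is outside the distance because the mask is drawn once, before training, and reused for every sample. Knowledge of $p_S$ includes exact scores at that resolution and all coarser ones, so our lower bound covers pyramids of any depth. Our algorithm needs only one draw from $p_S$.

## 3 The Price of Resolution

Our main result identifies the minimax risk.

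**Theorem 2.** *Let $d\to\infty$ with $k=o(d)$, $1\le m=o(d)$ and $d^{-O(1)}\le\varepsilon=o(\sqrt k)$. If $1\le Q=o\big((k/\log d)^{1/3}\big)$, then*
$$\mathcal R=(1+o(1))\min\Big\{1,\ \frac4\pi\,\frac{kd}{m^2}\Big\}.$$

The right-hand side does not involve $Q$. The first full-resolution evaluation does all the work, and nearly $k^{1/3}$ further ones add nothing. The blank image has risk at most $1$, so below $m=2\sqrt{kd/\pi}$ the low-resolution model is of no use at this budget.

This threshold is far above the resolution needed to *identify* an image. Among $e^k$ images, $O(k/\alpha)$ random pixels separate all pairs at squared distance at least $\alpha d$, by a union bound. The extra pixels are needed to build an input on which the full-resolution estimator can be trusted.

The constant comes from a correspondence between resolutions and noise levels. For $\delta\in(0,1)$, define $\sigma_\delta$ by
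$$2\Phi(1/\sigma_\delta)-1=\delta .\tag{1}$$
Then $\sigma_\delta\le\sqrt{2/\pi}/\delta$, and the ratio of the two sides tends to one as $\delta\to0$. We will see that a fraction $\delta$ of the pixels suffices to simulate the whole image at noise level $\sigma_\delta$. Denoising from that level costs a squared error of about $2k\sigma_\delta^2$ at most. The next theorem is the converse.

**Theorem 3.** *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Let $\varepsilon\in(0,1]$, $1\le m<d$, $\delta=m/d$ and $Q\ge1$. If $Q^3\log(d/\varepsilon)\le c_\gamma k$, then*
$$\mathcal R\ge(1-\delta-\gamma)\min\Big\{1,\frac{2k\sigma_\delta^2}{d}\Big\}-\frac{3k}d .$$
*The bound persists if each evaluation is replaced by a batch of up to $d$ simultaneous evaluations.*

The proof bounds from below the distance between the output and the support of $p$. Thus even finding one plausible image is this hard.

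## 4 Multi-Resolution Sampling with Exact Upsampling

Interpolating a low-resolution image and adding noise does not, in general, give a sample of $p_{\sigma^2}$. An $L^2$-accurate estimator may be useless on such an input. We replace interpolation by a step with exactly the right law.

Fix $\delta\in(0,1)$ and let $\sigma=\sigma_\delta$. In one dimension, set
$$\underline g(t)=\min_{|y|\le1}g_{\sigma^2}(t-y)=g_{\sigma^2}(|t|+1),$$
and, for $y\in[-1,1]$,
$$\nu_*(t)=\frac{\underline g(t)}{1-\delta},\qquad \nu_y(t)=\frac{g_{\sigma^2}(t-y)-\underline g(t)}{\delta}.$$
A *mask of rate $\delta$* contains each pixel independently with probability $\delta$.

**Proposition 1.** *The functions $\nu_*$ and $\nu_y$ are probability densities. Fix $x\in[-1,1]^d$ and let $S$ be a mask of rate $\delta$. Independently draw $W_i\sim\nu_{x_i}$ for $i\in S$ and $W_i\sim\nu_*$ for $i\notin S$. Then $W\sim\mathcal N(x,\sigma_\delta^2I_d)$.*

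> **Algorithm 1: Multi-resolution sampling with exact upsampling**
>
> *Once:* draw a mask $S$ of rate $\delta$, independently of $\widehat D$, and train a model of $p_S$.
>
> 1. Draw $Y$ from the low-resolution model and clip it to $[-1,1]^S$.
> 2. Draw $W_i\sim\nu_{Y_i}$ for $i\in S$ and $W_i\sim\nu_*$ for $i\notin S$.
> 3. Return $\widehat D_{\sigma_\delta}(W)$, clipped to $[-1,1]^d$.

Step 1 may use any sampler, including annealed Langevin dynamics. Step 2 takes $2d$ Gaussian draws in expectation.

**Theorem 4.** *Let $\sigma=\sigma_\delta$ and $m=\delta d$. If $Y\sim p_S$, then for every $p$ on $[-1,1]^d$ and every measurable $\widehat D$,*
$$\mathbb E_S\,\mathcal W_2^2(\widehat p_S,p)\le\mathbb E\|\widehat D_\sigma(X+\sigma Z)-X\|^2.\tag{2}$$
*If Assumption 1 holds and $\widehat D$ is $\varepsilon$-accurate, the risk is at most*
$$\frac4\pi\,\frac{(k+\varepsilon^2/2)\,d}{m^2}+d^{-3}.\tag{3}$$
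*Suppose instead that $\delta\le1/2$ and that the law of $Y$ before clipping is within total variation distance $\beta$ of $p_S*g_{d^{-2}}$, on average over $S$. Then (3) holds with the additional term $4\beta+2/\sqrt d$.*

The right-hand side of (2) is the denoising loss at one noise level, which can be measured on held-out data. By (3), the full-resolution estimator may be crude: any $\varepsilon=o(\sqrt k)$ leaves the leading term unchanged. High accuracy is required only at low resolution. This makes precise the suggestion in [2] that a multi-resolution scheme can move the burden of score estimation to a smaller space.

To compare costs, charge each evaluation its number of pixels.

**Corollary 1.** *Fix $\alpha\in(0,1/4)$, let $d\to\infty$ with $d\ge k^3$, and let the estimators at both resolutions be $(k^{-1/4}\log^{-4}d)$-accurate. Under Assumption 1, risk $\alpha$ is attained at expected cost $d+\widetilde O(k\sqrt d)=(1+o(1))d$. Every sampler that uses only full-resolution evaluations needs worst-case cost $\Omega(d\sqrt{k/\log d})$.*

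The low-resolution image can also be placed on a regular grid. This amounts to nearest-neighbour downsampling with a random offset in each cell.

**Proposition 2.** *Partition the pixels into $m$ cells of equal size $B\ge2$. Let $S$ contain one independent uniform pixel from each cell, and take $\delta=1/B$. Then the vector $W$ of Proposition 1 is within total variation distance $Cm^{3/2}/d$ of $\mathcal N(x,\sigma_\delta^2I_d)$, for an absolute constant $C$.*

For $m$ of order $\sqrt{kd}$, this distance vanishes when $k^3=o(d)$.

Theorem 3 says that a few more evaluations do not help in the worst case. They do help if differences between images are spread over many pixels, in the sense that
$$\|x-x'\|_\infty\le\omega\|x-x'\|/\sqrt d\qquad\text{for all }x,x'\in\operatorname{supp}p.\tag{4}$$

**Proposition 3.** *Suppose Assumption 1 and (4) hold, and $\widehat D$ is $\varepsilon$-accurate with $\varepsilon\le1$. Let $\beta\in(0,1)$ and $\varrho$ satisfy*
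$$\omega\sigma_\delta\sqrt{6kQ/(\beta d)}\le\varrho\le1,\qquad \sigma_\delta\varrho^{Q-1}\ge1/d.$$
*Let $S$ be the union of $Q$ independent masks of rate $\delta$. For any $s>0$, one draw from $p_S$ and $Q$ evaluations produce a sample whose total variation distance from $p_{s^2}$, averaged over the masks, is at most*
$$2\beta+\frac{Q\varepsilon}\varrho+\frac{\sigma_\delta\varrho^{Q-1}}s\sqrt{\frac k\beta}.$$

## 5 Average Pooling

Partition the pixels into $m$ cells of equal even size $B$, for example $2\times2$ squares. Let $P$ replace each pixel by the average over its cell.

Pooling is clearly useless if the data lie in the kernel of $P$. The picture in [2] is the opposite one, in which upsampling embeds the low-resolution manifold into pixel space. We show that even this does not help.

**Theorem 5.** *For $\lambda\in(0,1/2]$ and $\gamma\in(0,1)$ there are $c_*,C_*>0$ with the following property. Let $\varepsilon\in(0,1]$, $m\ge C_*k^2/\varepsilon^2$ and $1\le Q\le c_*\sqrt{k/\log(d/\varepsilon)}$. Consider any algorithm that knows the law of $PX$ and makes $Q$ evaluations. There are a law $p$, satisfying Assumption 1 and (4) with $\omega=4$, and an $\varepsilon$-accurate estimator such that*
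$$\|x-Px\|_\infty\le\lambda,\qquad\|(I-P)(x-x')\|\le4\lambda\|P(x-x')\|\qquad\text{on }\operatorname{supp}p,$$
*and yet the output law $\widehat p$ satisfies $\frac1d\mathcal W_2^2(\widehat p,p)\ge(1-\gamma)\lambda^2$.*

Returning $PX$, with no evaluation at all, has error at most $\lambda^2$. By Theorem 1, $\widetilde O(\sqrt k)$ accurate evaluations suffice with no low-resolution model. In the worst case, pooling therefore saves at most logarithmic factors, even when it is nearly an isometry on the data. This is consistent with the experiments of [2].

Random pixels repair the scheme. Model the pair $(PX,X_S)$ for a mask of rate $\delta$, and apply Proposition 1 to $(X-PX)/\lambda$. After rescaling and adding back $PX$, this gives $X$ at noise level $\lambda\sigma_\delta$. By Lemma 1 below, one evaluation then has risk at most $(2k+\varepsilon^2)\lambda^2\sigma_\delta^2/d+d^{-3}$. For $\delta=1/4$, the error falls from $\lambda^2$ to about $20\lambda^2k/d$.

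## 6 Discussion

The usual signal-to-noise heuristic [12] matches a $B$-fold reduction in pixels with a noise level growing as $\sqrt B$. For upsampling arbitrary bounded images, the level must grow linearly in $B$. The manifold hypothesis makes noise levels up to order $\sqrt{d/k}$ affordable, and these two facts together give $m\asymp\sqrt{kd}$.

Our results are theoretical, and we report no experiments. Like those of [20], the lower bounds use finite supports and worst-case $L^2$-accurate estimators. They do not cover exact scores, conditional upsampling networks or masks chosen from the data. Nor do they cover the dense random measurements of compressed sensing [14, 17], whose output is no longer an image.

Below the threshold resolution, the number of full-resolution evaluations needed lies between $k^{1/3}$ and $k^{1/2}$, up to logarithms. We leave the exponent open.

## A Prerequisite Information Theory

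We use Gaussian concentration and the inequalities of Chernoff and Pinsker [3]. We also use Hoeffding's inequality, which remains valid for sampling without replacement [11]. The total variation distance between $\mathcal N(x,\sigma^2I)$ and $\mathcal N(x',\sigma^2I)$ is at most $\|x-x'\|/(2\sigma)$.

For bounded $X$, the I-MMSE formula [7] states that
$$\frac{d}{ds}I(X;\sqrt sX+Z)=\frac12\,\mathbb E\big\|X-\mathbb E[X\mid\sqrt sX+Z]\big\|^2,$$
and the right-hand side is nonincreasing in $s$.

**Lemma 1.** *Under Assumption 1, an $\varepsilon$-accurate estimator satisfies*
$$\mathbb E\|\widehat D_\sigma(X+\sigma Z)-X\|^2\le(2k+\varepsilon^2)\sigma^2+d^{-2}.$$

*Proof.* Let $W=X+\sigma Z$, and let $U$ be the nearest centre to $X$ in the covering. Then
$$I(X;W)\le H(U)+I(X;W\mid U)\le k+\frac1{2d^2\sigma^2}.$$
The I-MMSE formula and monotonicity give $\mathbb E\|D_\sigma(W)-X\|^2\le2\sigma^2I(X;W)$. Finally, $\widehat D_\sigma(W)-D_\sigma(W)$ is orthogonal in $L^2$ to $D_\sigma(W)-X$. ∎

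Let $\mathsf I(\alpha)$ be the mutual information between a uniform sign $\xi$ and $\alpha\xi+\mathcal N(0,1)$. It increases continuously and strictly from $0$ to $\log2$. By the I-MMSE formula, $\mathsf I'(\alpha)/\alpha$ is positive, nonincreasing and at most $1$. Hence, for an absolute $c>0$,
$$\mathsf I(\alpha)\le\alpha^2/2\ \text{ always},\qquad \mathsf I(\alpha)\ge c\alpha^2\ \text{ and }\ \mathsf I'(\alpha)\ge c\alpha\ \text{ when }\mathsf I(\alpha)\le1/2.\tag{5}$$

## B Random Codes and Their Scores

Fix amplitudes $a_1,\dots,a_n>0$, and let $r^2=\sum_ia_i^2$. Let $\mu$ be uniform on $\prod_i\{\pm a_i\}$. Its denoiser is $D^\mu_\sigma(w)_i=a_i\tanh(a_iw_i/\sigma^2)$.

A *random code* $\mathcal C$ consists of $N$ independent draws $x^1,\dots,x^N$ from $\mu$. We write $\mu^{\mathcal C}$ for their empirical law and $D^{\mathcal C}_\sigma$ for its denoiser. For $x$ in the support of $\mu$, define
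$$\imath_\tau(x,w)=\log\frac{g_{\tau^2}(w-x)}{(\mu*g_{\tau^2})(w)}=\sum_i\Big(\frac{x_iw_i}{\tau^2}-\log\cosh\frac{a_iw_i}{\tau^2}\Big).$$
For every $w$ we have $\mathbb E_{x\sim\mu}e^{\imath_\tau(x,w)}=1$. For every $x$, by symmetry,
$$J(\tau):=\mathbb E\,\imath_\tau(x,x+\tau Z)=\sum_i\mathsf I(a_i/\tau).$$

Fix $\tau>0$ and $\Delta\in(0,r^2/\tau^2]$. Put
$$\eta=\exp\Big(-\frac{\Delta^2\tau^2}{8r^2}\Big),$$
and assume $\eta\le1/e$. Note that $e^{-\Delta/2}\le\eta$.

The function $\imath_\tau(x,\cdot)$ is concave and $2r/\tau^2$-Lipschitz. By concavity, $\mathbb E\,\imath_\tau(x,x+\sigma Z)\ge J(\tau)$ for $\sigma\le\tau$. Gaussian concentration therefore gives
$$\mathbb P\big(\imath_\tau(x,x+\tau Z)>J(\tau)+\Delta\big)\le\eta,\tag{6}$$
$$\mathbb P\big(\imath_\tau(x,x+\sigma Z)<J(\tau)-\Delta\big)\le\eta^{\tau^2/\sigma^2}\le\eta\,\sigma^2/\tau^2\qquad(\sigma\le\tau).\tag{7}$$

The first lemma says that a large code is invisible. It is a form of soft covering [9], used for scores in [20]. We need it simultaneously at all higher noise levels.

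**Lemma 2.** *Suppose $\log N\ge J(\tau)+2\Delta$. With probability at least $1-5\sqrt\eta$ over the code, for all $\sigma\ge\tau$,*
$$\mathbb E_{W\sim\mu^{\mathcal C}*g_{\sigma^2}}\|D^{\mathcal C}_\sigma(W)-D^\mu_\sigma(W)\|^2\le4r^2\sqrt\eta.$$

*Proof.* Put $\bar x=(1,x/r)$, which has norm $\sqrt2$, and
$$\Gamma(\sigma)=\int\Big\|\frac1N\sum_j\bar x^jg_{\sigma^2}(w-x^j)-\mathbb E_{x\sim\mu}\,\bar x\,g_{\sigma^2}(w-x)\Big\|\,dw .$$
Convolution contracts $L^1$, so $\Gamma$ is nonincreasing.

Let $q=\mu*g_{\sigma^2}$ and $q'=\mu^{\mathcal C}*g_{\sigma^2}$. The identity
$$q'(D^{\mathcal C}_\sigma-D^\mu_\sigma)=(q'D^{\mathcal C}_\sigma-qD^\mu_\sigma)-(q'-q)D^\mu_\sigma$$
gives $\int q'\|D^{\mathcal C}_\sigma-D^\mu_\sigma\|\le2r\Gamma(\sigma)$. The denoisers differ by at most $2r$, so the mean squared difference is at most $4r^2\Gamma(\tau)$.

To bound $\mathbb E\,\Gamma(\tau)$, write $g_{\tau^2}(w-x)=(\mu*g_{\tau^2})(w)\,e^{\imath_\tau(x,w)}$ and split according to whether $\imath_\tau\le J(\tau)+\Delta$.

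- For fixed $w$, the part with $\imath_\tau\le J(\tau)+\Delta$ is $(\mu*g_{\tau^2})(w)$ times an average of independent centred vectors. That average has second moment at most $2e^{J(\tau)+\Delta}/N\le2e^{-\Delta}$. This part contributes at most $\sqrt2\,\eta$.
- The remaining part contributes at most $2\sqrt2\,\eta$, by the triangle inequality and (6).

Thus $\mathbb E\,\Gamma(\tau)\le5\eta$, and Markov's inequality concludes. ∎

A small code is visible, but only from inputs that resemble a noisy codeword. Fix $T\subset\{1,\dots,n\}$ and a threshold $\theta$. We say that $w$ *opens* $\mathcal C$ if some codeword $x^j$ satisfies both
$$\imath_\tau(x^j,w)\ge J(\tau)-\Delta\qquad\text{and}\qquad\sum_{i\in T}\operatorname{sgn}(x^j_iw_i)\ge\theta.\tag{8}$$
The first test rules out guessing. The second rules out aiming at a codeword of which only some coordinates are known.

**Lemma 3.** *Let $\zeta>0$.*

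*(a) Suppose $\theta+\zeta n\le\sum_{i\in T}(2\Phi(a_i/\tau)-1)$. For every code, every $j$ and every $\sigma\le\tau$,*
$$\mathbb P(x^j+\sigma Z\text{ does not open }\mathcal C)\le\sigma^2\Big(\frac\eta{\tau^2}+\frac{4\sqrt n\,e^{-\zeta^2n/4}}{\min_ia_i^2}\Big).$$

*(b) Suppose $\log N\le J(\tau)-2\Delta$, and let $V$ be a set of coordinates with $|T\cap V|+\zeta n\le\theta$. With probability at least $1-e^{-n}$ over the visible entries $(x^j_V)_j$, every $w$ satisfies*
$$\mathbb P\big(w\text{ opens }\mathcal C\mid(x^j_V)_j\big)\le2\eta+2(n+1)^2e^{-\zeta^2n/2}.$$

*Proof.* (a) The first test is handled by (7). The second fails with probability at most $e^{-\zeta^2n/2}$, by Hoeffding's inequality. Its failure also requires the noise to flip some sign, which has probability at most $ne^{-\min_ia_i^2/(2\sigma^2)}$. Take the geometric mean of these two bounds and use $e^{-u}\le1/u$.

(b) By Sauer's lemma, half-spaces cut out at most $2^{(n+1)^2}$ subsets $H$ of $\prod_{i\in V}\{\pm a_i\}$. A binomial variable $U$ satisfies $\mathbb Ee^U\le e^{2\mathbb EU}$, and so $\mathbb P(U\ge2\mathbb EU+t)\le e^{-t}$. Hence, with probability at least $1-e^{-n}$, all these subsets satisfy
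$$\#\{j:x^j_V\in H\}\le2N\mu(x_V\in H)+2(n+1)^2.\tag{9}$$

Assume (9) and fix $w$. Given $x_V$, the probability that $x$ passes the first test is $F(\langle x_V,w_V\rangle)$ for a nondecreasing function $F$. Markov's inequality gives
$$\mathbb E_\mu F\le e^{\Delta-J(\tau)}\le\eta/N.$$
To pass the second test, the hidden coordinates must contribute at least $\zeta n$. Whatever $x_V$ is, this has probability at most $u=e^{-\zeta^2n/2}$.

The superlevel sets of $F(\langle\cdot,w_V\rangle)$ are cut out by half-spaces. By a union bound and (9), the probability of opening is at most
$$\sum_j\min\{F(\langle x^j_V,w_V\rangle),u\}=\int_0^u\#\{j:F(\langle x^j_V,w_V\rangle)>t\}\,dt\le2N\,\mathbb E_\mu F+2(n+1)^2u.\qquad∎$$

**Lemma 4.** *If all amplitudes equal $a$, every fixed $z$ satisfies*
$$\mathbb E\min_j\|z-x^j\|^2\ge a^2(n-2\log N-2).$$

*Proof.* Write $z=\|z\|v$ with $\|v\|=1$. Then $\|z-x^j\|^2\ge a^2n-\langle v,x^j\rangle_+^2$. By Hoeffding's inequality, $\max_j\langle v,x^j\rangle_+^2$ exceeds $2a^2(\log N+t)$ with probability at most $e^{-t}$. Integrate over $t$. ∎

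## C Proofs from Section 3

### Proof of Theorem 3

It suffices to take $\gamma\le1/10$ and prove the bound with $4\gamma$ in place of $\gamma$. Let $M=\min\{d,2k\sigma_\delta^2\}$. We may assume $M>3k$, since otherwise the claim is vacuous. We may also assume that the sampler's output lies in the cube.

**Parameters.** Set
$$L=\lceil Q/\gamma\rceil,\qquad\kappa=\frac kL,\qquad\Lambda=\frac k{L^3},\qquad\Delta=\frac{\gamma\kappa}{5L},$$
$$n=\Big\lfloor\frac{(1-\gamma)^3M}L\Big\rfloor,\qquad\bar\sigma^2=\frac{(1-\gamma)^2M}{2k},\qquad\zeta=\frac\gamma{7\bar\sigma}.$$
In this proof, $c$ and $C$ depend only on $\gamma$. A quantity is *negligible* if it is at most $Cd^Ce^{-c\Lambda}$.

By choosing $c_\gamma$ small, we make $\Lambda/\log(d/\varepsilon)$ as large as we wish. We may therefore assume that $\Delta\ge1$, that $\kappa\ge10$, and that each negligible quantity below is at most $\varepsilon^2/(4d)$. We then have
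$$nL\le d,\qquad n\ge2\kappa,\qquad\bar\sigma\ge1,\qquad\kappa\bar\sigma^2\le n\le2(1-\gamma)\kappa\bar\sigma^2 .$$

Apply Appendix B with all $a_i=1$, so that $J(\tau)=n\mathsf I(1/\tau)$. Since $\kappa/n\le1/2$, we can define $\tau_0>\dots>\tau_L$ by
$$J(\tau_\ell)=(1-\gamma)\kappa+5\ell\Delta\le\kappa .$$
By (5), $c\le\tau_\ell\le\bar\sigma$ and $\kappa\le n/\tau_\ell^2\le C\kappa$. Thus, at each $\tau_\ell$,
$$\eta\le e^{-c\Delta^2/\kappa}\le e^{-c\Lambda}.$$
Also $\zeta^2n\ge c\Lambda$. Finally, $1/\sigma_\delta\le(1-\gamma)/\bar\sigma$ and $2\Phi'\ge3/7$ on $[0,1]$, so
$$2\Phi(1/\tau_\ell)-1\ge2\Phi(1/\bar\sigma)-1\ge\delta+3\zeta.\tag{10}$$

**The instance.** Choose $L$ disjoint blocks of $n$ pixels uniformly at random. On block $\ell$, place an independent random code $\mathcal C_\ell$ of size $N_\ell=\lceil e^{J(\tau_{\ell-1})+2\Delta}\rceil$. Then
$$J(\tau_{\ell-1})+2\Delta\le\log N_\ell\le J(\tau_\ell)-2\Delta.\tag{11}$$
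Let $p$ be the product of the laws $\mu^{\mathcal C_\ell}$, with all other pixels equal to zero. Its support has at most $e^k$ points, and its denoiser acts block by block.

Opening $\mathcal C_\ell$ is defined by (8), with $\tau=\tau_\ell$, with $T$ the whole block, and with $\theta=(\delta+2\zeta)n$. Write $w_{(\ell)}$ for the restriction of $w$ to block $\ell$. The estimator vanishes outside the blocks, and
$$\widehat D_\sigma(w)_{(\ell)}=\begin{cases}D^{\mathcal C_\ell}_\sigma(w_{(\ell)})&\text{if }\sigma<\tau_{\ell-1},\text{ and either }\ell=1\text{ or }w_{(\ell-1)}\text{ opens }\mathcal C_{\ell-1},\\[2pt] D^\mu_\sigma(w_{(\ell)})&\text{otherwise.}\end{cases}$$
The pair $(p,\widehat D)$ is independent of the mask.

**Accuracy.** Consider block $\ell$.

- For $\sigma\ge\tau_{\ell-1}$, Lemma 2 and (11) bound the mean squared error by $\sigma^2$ times a negligible quantity. This holds for all such $\sigma$ outside one event of negligible probability.
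- For $\sigma<\tau_{\ell-1}$, the error is zero if $\ell=1$. Otherwise it is at most $4n$ times the probability that a noisy codeword fails to open $\mathcal C_{\ell-1}$. By (10) and Lemma 3(a), this is again $\sigma^2$ times a negligible quantity.

Summing over blocks shows that $\widehat D$ is $\varepsilon$-accurate except with negligible probability.

**Each evaluation reveals at most one block.** Let $\mathcal F_t$ be generated by the sampler's randomness (including $S$), the positions of the blocks, the entries in $S$ of all codewords, and the complete codes $\mathcal C_1,\dots,\mathcal C_t$. The law $p_S$ is $\mathcal F_0$-measurable.

Consider a *simulated run*, in which the $t$-th query is answered by $\widehat D$ on blocks $1,\dots,t$ and by $D^\mu$ on the later blocks. By induction, the $t$-th query is $\mathcal F_{t-1}$-measurable and the output $z$ is $\mathcal F_Q$-measurable. The simulated and real runs coincide unless, for some $t$, the $t$-th simulated query opens a code $\mathcal C_\ell$ with $\ell\ge t$.

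By Hoeffding's inequality, every block contains at most $(\delta+\zeta)n$ pixels of $S$, except with probability $Le^{-2\zeta^2n}$. Given $\mathcal F_{t-1}$, the entries of $\mathcal C_\ell$ outside $S$ are independent uniform signs for each $\ell\ge t$. Lemma 3(b) therefore applies, by (11). A union bound over blocks and queries shows that the runs differ with negligible probability. Batches of size $d$ only multiply this bound by $d$.

**Conclusion.** Condition on $\mathcal F_Q$ and apply Lemma 4 to the entries outside $S$ in each block $\ell>Q$. Each block has at least $(1-\delta)n$ such entries in expectation. Hence
$$\mathbb E\operatorname{dist}(z,\operatorname{supp}p)^2\ge(L-Q)\big((1-\delta)n-2\kappa-2\big)\ge(1-\delta-4\gamma)M-2k-3L .$$
Squared distances in the cube are at most $4d$. Discarding the event that the runs differ or the estimator is inaccurate therefore costs at most $1$.

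Since $3L+1\le k$, some admissible instance forces an expected squared distance of at least $(1-\delta-4\gamma)M-3k$ in the real run. This is also a lower bound on $\mathbb E_S\mathcal W_2^2(\widehat p_S,p)$. ∎

### Proof of Theorem 2

For the lower bound, apply Theorem 3 with $\min\{\varepsilon,1\}$ and any fixed $\gamma$. Here $\delta\to0$, so $\sigma_\delta^2\sim2d^2/(\pi m^2)\to\infty$. Together with $k=o(d)$, this makes $3k/d$ a lower-order term. Then let $\gamma\to0$.

For the upper bound, output zero if $\frac4\pi kd/m^2\ge1$. Otherwise $m\ge\sqrt d$, and we run Algorithm 1 with rate $(1-m^{-1/4})m/d$. If the mask has more than $m$ pixels, we discard it and output zero. By Chernoff's inequality this has probability at most $e^{-\sqrt m/3}=o(1/d)$. The claim follows from (3). ∎

## D Proofs from Section 4

*Proof of Proposition 1.* By (1), $\int\underline g=2(1-\Phi(1/\sigma))=1-\delta$. Thus $\nu_*$ and $\nu_y$ are densities. The coordinates of $W$ are independent, and $W_i$ has density
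$$(1-\delta)\nu_*+\delta\nu_{x_i}=g_{\sigma^2}(\cdot-x_i).\qquad∎$$

To sample $\nu_*$, draw $t\sim\mathcal N(0,\sigma^2)$ until $|t|>1$, and return $t-\operatorname{sgn}t$. To sample $\nu_y$, draw $t\sim\mathcal N(y,\sigma^2)$ and accept with probability $1-\underline g(t)/g_{\sigma^2}(t-y)$. These take $1/(1-\delta)$ and $1/\delta$ trials on average, which gives $2d$ draws in total.

*Proof of Theorem 4.* Realize $Y$ as $X_S$, with $X\sim p$ independent of $S$. Given $S$, the output and $X$ form a coupling of $\widehat p_S$ and $p$. By Proposition 1, $(X,W)$ has the law of $(X,X+\sigma Z)$. Clipping can only reduce the error, so (2) follows. Lemma 1 and $\sigma_\delta^2\le2/(\pi\delta^2)$ give (3).

For the last claim, note that the squared error per pixel is at most $4$. Replacing the unclipped $Y$ by $(X+Z'/d)_S$, with $Z'$ an independent standard Gaussian, therefore costs at most $4\beta$. Given $(X,Z')$, the vector $W$ is then Gaussian, with mean within $\|Z'\|/d$ of $X$. Since $\sigma_\delta\ge1$, the law of $(X,W)$ is within total variation distance $1/(2\sqrt d)$ of that of $(X,X+\sigma Z)$. This costs a further $2/\sqrt d$. ∎

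*Proof of Corollary 1.* Take $m=2\sqrt{kd/\alpha}$ in Theorem 4. Restriction to $S$ does not increase covering numbers. Theorem 1 with $\beta=\alpha/20$ therefore supplies $Y$ using $\widetilde O(\sqrt k)$ evaluations of expected size $m$.

For the lower bound, apply Theorem 5 with $B=2$, $\lambda=1/2$ and $\gamma<1-4\alpha$, leaving one pixel blank if $d$ is odd. The requirement $\lfloor d/2\rfloor\ge C_*k^{5/2}\log^8d$ holds for large $d$. At least one evaluation is needed in any case, as a point mass at a random vertex of the cube shows. ∎

*Proof of Proposition 2.* Consider one cell, and put $h_i=\nu_{x_i}(W_i)/\nu_*(W_i)$. Relative to $\nu_*^{\otimes B}$, the actual and Gaussian laws have densities
$$A=1+\delta\sum_i(h_i-1),\qquad G=\prod_i\big(1+\delta(h_i-1)\big)\ge(1-\delta)^B\ge\tfrac14 .$$
Since $\delta\le1/2$, we have $\sigma\ge1$ and $1/\delta\le3\sigma$. With $u=2|W_i|/\sigma+1$, it follows that
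$$0\le h_i\le3\sigma(e^{u/\sigma}-1)\le3e^u.$$
As $\nu_*\le2g_{\sigma^2}$, the variance of $h_i$ under $\nu_*$ is at most an absolute constant $v$.

Under $\nu_*^{\otimes B}$, the variables $h_i-1$ are independent and centred. The $\chi^2$ divergence in one cell is therefore
$$\mathbb E\frac{(A-G)^2}G\le4\sum_{j\ge2}\binom Bj(\delta^2v)^j\le4\sum_{j\ge2}\frac{(\delta v)^j}{j!}\le C\delta^2 .$$
The cells are independent, so the total Kullback–Leibler divergence is at most $Cm\delta^2=Cm^3/d^2$. Pinsker's inequality concludes. ∎

*Proof of Proposition 3.* Realize the low-resolution draw as $X_S$. Let $u_0=0$, $\lambda_t=\varrho^{t-1}$ and $s_t=\lambda_t\sigma_\delta$. In round $t$:

1. Clip $X-u_{t-1}$ to $[-\lambda_t,\lambda_t]^d$.
2. Apply Proposition 1, rescaled by $\lambda_t$, with the $t$-th mask.
3. Add $u_{t-1}$ to obtain $W_t$, and set $u_t=\widehat D_{s_t}(W_t)$.

Only $X_S$ is used. Given $X$ and $W_1,\dots,W_{t-1}$, the vector $W_t$ is Gaussian with covariance $s_t^2I$. Its mean differs from $X$ only by the clipping, which has no effect when $t=1$.

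Compare this with the ideal process $W_t=X+s_tZ_t$, with independent noises. In that process, let $X'$ be a conditionally independent copy of $X$ given $W_t$. Jensen's inequality, (4) and Lemma 1 give
$$\mathbb E\|X-D_{s_t}(W_t)\|_\infty^2\le\frac{\omega^2}d\,\mathbb E\|X-X'\|^2\le\frac{6\omega^2ks_t^2}d\le\frac\beta Q\lambda_{t+1}^2 .$$
Outside an event of probability $\beta/Q$, the clipping in round $t+1$ thus moves the mean by at most $\|\widehat D_{s_t}(W_t)-D_{s_t}(W_t)\|$. This quantity has expectation at most $\varepsilon s_t=\varepsilon s_{t+1}/\varrho$. Summing the conditional total variation distances along the ideal process, the two processes are within distance $\beta+Q\varepsilon/\varrho$.

In the ideal process, Lemma 1 and Markov's inequality give $\|u_Q-X\|\le2s_Q\sqrt{k/\beta}$ with probability at least $1-\beta$. Output $u_Q+sZ$. Since $X\sim p$ given the masks, the averaged distance from $p_{s^2}$ is at most $\mathbb E\min\{1,\|u_Q-X\|/(2s)\}$. The claim follows. ∎

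## E Proof of Theorem 5

It suffices to take $\gamma\le1/10$ and prove the bound with $4\gamma$ in place of $\gamma$. Constants may depend on $\lambda$ and $\gamma$. We may assume that the output lies in the cube.

Put $\Lambda=C_0\log(d/\varepsilon)$ and $\Delta=\sqrt{k\Lambda}$, and use the word *negligible* as in Appendix C. We first choose $C_0$ large, and then $c_*$ small and $C_*$ large. In particular, $k\ge100\Lambda$.

**The instance.** For each cell, take its indicator and a fixed balanced $\pm1$ pattern on it, both divided by $\sqrt B$. These $n=2m$ vectors are orthonormal. We call the corresponding coordinates *coarse* and *detail*. The projection $P$ preserves the first kind and annihilates the second.

Draw $b$ uniformly from $[(1-\gamma)\lambda,\lambda]$. Take a random code $\mathcal C$ of size $N=\lfloor e^k\rfloor$, with coarse amplitudes $\sqrt B/2$ and detail amplitudes $b\sqrt B$. Let $p=\mu^{\mathcal C}$. Its denoiser depends only on these $n$ coordinates. Every pixel equals $\pm\frac12\pm b$, so Assumption 1 holds and $\|x-Px\|_\infty\le\lambda$.

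Except with the negligible probability $N^2e^{-m/8}$, any two codewords differ in at least $m/4$ coarse signs. In that case distinct codewords satisfy
$$\|P(x-x')\|\ge\sqrt d/2,\qquad\|(I-P)(x-x')\|\le2\lambda\sqrt d,\qquad\|x-x'\|_\infty\le2.$$
This proves the remaining geometric claims.

**The estimator.** Here
$$J_b(\sigma)=m\,\mathsf I\big(\sqrt B/(2\sigma)\big)+m\,\mathsf I\big(b\sqrt B/\sigma\big).$$
Define $\tau_-<\tau_+$ by $J_b(\tau_\pm)=\log N\mp2\Delta$. Both values lie in $[k/2,2k]$, and $2k\le m/2$. By (5), $\tau_\pm^2\asymp d/k$ and $\eta\le e^{-c\Lambda}$ at both levels.

Let $T$ be the set of detail coordinates. Since $b\sqrt B/\tau_-\asymp\sqrt{k/m}$, we can choose $\zeta=c\sqrt{k/m}$ so that
$$2\zeta n\le m\big(2\Phi(b\sqrt B/\tau_-)-1\big).$$
Define opening by (8) with $\tau=\tau_-$ and $\theta=\zeta n$. Both parts of Lemma 3 apply, with $V$ the coarse coordinates, and $\zeta^2n\ge c\Lambda$.

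Let $D^0_\sigma=PD^\mu_\sigma$, which does not depend on $b$. Set
$$\widehat D_\sigma(w)=\begin{cases}D^{\mathcal C}_\sigma(w)&\text{if }\tau_-<\sigma<\tau_+,\text{ or if }\sigma\le\tau_-\text{ and }w\text{ opens }\mathcal C,\\[2pt] D^0_\sigma(w)&\text{otherwise.}\end{cases}$$

For $\sigma\le\tau_-$, Lemma 3(a) bounds the mean squared error by $\sigma^2$ times a negligible quantity. For $\sigma\ge\tau_+$, Lemma 2 gives the same bound for $D^\mu_\sigma$, except with negligible probability. It remains to bound the detail part of $D^\mu_\sigma$. With $\alpha^2=b^2B/\sigma^2\le Ck/m$, the inequality $|\tanh u|\le|u|$ gives
$$\mathbb E\|D^\mu_\sigma-D^0_\sigma\|^2\le m\sigma^2\alpha^4(1+\alpha^2)\le C\sigma^2k^2/m\le\varepsilon^2\sigma^2/4 .$$
Thus $\widehat D$ is $\varepsilon$-accurate except with negligible probability.

**The simulated run.** Answer every query by $D^0$. This run depends only on the coarse signs and the algorithm's randomness, so it is independent of $b$ and of the detail signs. It agrees with the real run unless some query opens $\mathcal C$ or has $\sigma\in(\tau_-,\tau_+)$. The first event has negligible probability, by Lemma 3(b).

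For a fixed $\sigma$, the second event means $|J_b(\sigma)-\log N|<2\Delta$. The set of such $b$ is an interval, and on it (5) gives
$$\partial_bJ_b(\sigma)\ge c\,bd/\sigma^2\ge ck.$$
This interval therefore has probability at most $C\Delta/k$. Over all queries, the probability is at most $CQ\sqrt{\Lambda/k}$. By our choice of constants, the probability that the runs differ or the instance is inadmissible is at most $\gamma\lambda^2/4$.

Finally, apply Lemma 4 to the detail coordinates of the simulated output. Its expected squared distance from the support is at least
$$(1-\gamma)^2\lambda^2B(m-2k-2)\ge(1-3\gamma)\lambda^2d .$$
Removing the exceptional event costs at most $\gamma\lambda^2d$. Hence some admissible instance has $\mathcal W_2^2(\widehat p,p)\ge(1-4\gamma)\lambda^2d$. ∎
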